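\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{mathptmx}

\newcommand{\Int}{\mathbb Z}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\polylog}{\mathrm{polylog}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}

\begin{document}
\pagestyle{plain}
\title{A Simple Quantum Algorithm for Matrix Products\\ over the $(\max,\min)$ Semiring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Le Gall and Nishimura that the $(\max,\min)$-product of two $n\times n$ matrices can be computed, with high probability, in quantum time $O(n^{2.473})$. We work in their model: entries are compared in polylogarithmic time, and the input and precomputed tables can be read in superposition.

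The algorithm rounds the entries down, multiplies the rounded matrices exactly, and corrects each output entry by one maximum finding. Its only subroutines are sorting, square Boolean matrix multiplication and quantum maximum finding. It runs in time $\tilde O(n^{(5+\omega)/3})\le O(n^{2.458})$, where $\omega<2.373$ is the matrix multiplication exponent. This matches a bound recently reported by Senge, which was obtained through a triangle problem and quantum enumeration.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
The $(\max,\min)$-product of two $n\times n$ matrices $A$ and $B$ with entries in $\Int\cup\{-\infty,\infty\}$ is the matrix $A\otimes B$ given by
\[
(A\otimes B)[i,j]=\max_{1\le k\le n}\ \min(A[i,k],B[k,j]).
\]
Its best known use is the computation of all-pairs bottleneck paths. Vassilevska, Williams and Yuster~\cite{VWY09} found the first truly subcubic algorithm for this product. Duan and Pettie~\cite{DP09} lowered the running time to $\tilde O(n^{(3+\omega)/2})$, where $\omega$ is the exponent of matrix multiplication.\footnote{As in \cite{LN13}, factors of order $n^{o(1)}$ are omitted in the notation $\tilde O(\cdot)$.} Uzna\'nski~\cite{Uzn26} recently improved their exponent by a small constant.

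On a quantum computer, searching for each entry separately takes $\tilde O(n^{5/2})$ time. Le Gall and Nishimura~\cite[Theorem 1.1]{LN13} were the first to beat this exponent, with an $O(n^{2.473})$-time algorithm. They split the product into two one-sided products, according to whether $A[i,k]$ or $B[k,j]$ is the smaller entry, and reduce each to a generalized existence dominance product. They compute the latter by combining column balancing, rectangular matrix multiplication, and a quantum enumeration supported by dedicated data structures. Senge's report~\cite[Section 10.12.2]{Sen26} announces the better bound $\tilde O(n^{(5+\omega)/3})$. According to the summary given there, on which our comparison is based, it is obtained by carrying the same quantum enumeration over to a monochromatic triangle problem. A classical route through such a problem appears in~\cite{VX20}.
\vspace{2mm}

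\noindent{\bf Our results.}
We give a direct proof of the following theorem. The model is that of \cite{LN13} and is recalled in Section~\ref{sec_prelim}.

\begin{theorem}\label{th_main}
In the quantum random access model, the $(\max,\min)$-product of two $n\times n$ matrices with entries in $\Int\cup\{-\infty,\infty\}$ can be computed, with error probability at most $1/n^2$, in time
\[
\tilde O\big(n^{(5+\omega)/3}\big)\le O(n^{2.458}).
\]
In particular, it can be computed in time $O(n^{2.473})$.
\end{theorem}

The exponent is the one announced in \cite{Sen26}, and our contribution is the proof. It involves no dominance product, triangle problem, quantum enumeration or rectangular matrix multiplication. Nor does it depend on recent progress on $\omega$: the bound $\omega<2.376$ of Coppersmith and Winograd~\cite{CW90} already gives an exponent below $2.459$. The preprint bound $\omega\le 9/4$ of \cite{Ope26} gives $29/12$.

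The same running time follows for all-pairs bottleneck values, and the classical version of the algorithm gives a short proof of the Duan--Pettie bound (Subsection~\ref{subsec_further}). The results of \cite{LN13} on one-sided, dominance, distance and sparse Boolean products are not treated here.

The idea is to sort each row of $A$ and each column of $B$, cut it into blocks of $g$ entries, and round every entry down to the minimum of its block. Two observations then suffice.
\begin{itemize}
\item Each rounded row or column takes at most $\ceil{n/g}$ values. This makes the rounded product computable with $O(n/g)$ square Boolean products (Proposition~\ref{prop_few}).
\item Let $c$ be entry $(i,j)$ of the rounded product. An index $k$ can beat $c$ in the true product only if rounding moved $A[i,k]$ or $B[k,j]$ from above $c$ to at most $c$. This happens in at most one block of row $i$ and one block of column $j$, so only $2g$ indices remain to be searched (Lemma~\ref{lem_round}).
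\end{itemize}

Several ingredients come from earlier work. Cutting sorted rows into blocks is used in \cite{VWY09}, and ending with quantum maximum finding inside a block is the last step of \cite{LN13}; see also \cite{KL21} for maximum witnesses. Duraj, Kleiner, Polak and Vassilevska Williams~\cite[Theorem 21]{DKPV20} avoid one-sided products by testing whether a prefix of a sorted row meets a prefix of a sorted column, inside a parallel binary search on the answers.

The closest construction is in the classical algorithm of Uzna\'nski~\cite[Section 2.1]{Uzn26}, which builds on the value partition of \cite{DP09}. He notes that a bucket of values gives rise to only $O(n)$ prefixes made of complete blocks, so that square products can test them all against each other. Proposition~\ref{prop_few} rests on the same count. His algorithm first assigns each output entry to a bucket and then runs a parallel binary search, dealing with incomplete blocks in every round. One could add quantum search to that scheme. Lemma~\ref{lem_round} makes the scheme unnecessary, because the rounded product alone tells us where to search.

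\section{Preliminaries}\label{sec_prelim}

\noindent{\bf Boolean matrix multiplication.}
We write $X\cdot Y$ for the Boolean product, and $\omega\ge 2$ for the exponent of square matrix multiplication over the rationals. The Boolean product is read off from the ordinary product of two $0/1$ matrices, which gives the following standard fact.

\begin{fact}\label{fact_bmm}
The Boolean product of two $n\times n$ matrices can be computed deterministically in time $\tilde O(n^\omega)$. Moreover, $\omega<2.373$ {\rm\cite{Vas12}}.
\end{fact}

\noindent{\bf Matrix products over the $(\max,\min)$ semiring.}
We assume $n\ge 2$ and write $[n]=\{1,\ldots,n\}$. A \emph{witness} for $(i,j)$ is an index $k$ attaining the maximum in the definition of $(A\otimes B)[i,j]$. We denote the $i$-th row of $A$ by $u_i$ and the $j$-th column of $B$ by $v_j$. These are the $2n$ \emph{lines} of the instance. They are regarded as distinct even if they have the same entries.
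\vspace{2mm}

\noindent{\bf Quantum algorithms.}
We count all computational steps. In the \emph{quantum random access model}, the input and the tables written by classical preprocessing can be read in superposition in $\polylog(n)$ time per access. Two entries can be compared in $\polylog(n)$ time. The algorithm of \cite{LN13} uses the same assumptions, including the one on tables. We need one quantum subroutine, due to D\"urr and H{\o}yer.

\begin{fact}[\cite{DH96}]\label{fact_max}
Let $f$ map $\{1,\ldots,N\}$ to $\Int\cup\{-\infty,\infty\}$, where $N\le 2n$. If $f$ can be evaluated in superposition in $\polylog(n)$ time, then its maximum can be found in quantum time $\sqrt N\cdot\polylog(n)$, with error probability at most $1/n^4$.
\end{fact}

\noindent
The algorithm of \cite{DH96}, with ties broken by index, succeeds with probability at least $1/2$. The stated error bound is obtained by keeping the best result of $\ceil{4\log_2 n}$ runs.

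\section{Matrix Multiplication with Few Values per Line}\label{sec_few}

In this section we give a classical algorithm for the case where each line takes few distinct values. Different lines may take different values. The basic test asks whether some $k$ satisfies both $A[i,k]\ge a$ and $B[k,j]\ge b$, and one Boolean product performs this test for many pairs $(i,a)$ and $(j,b)$ at once. We arrange the thresholds in sorted groups, so that no test has to mix two groups.

\begin{proposition}\label{prop_few}
Let $A$ and $B$ be $n\times n$ matrices with entries in $\Int\cup\{-\infty,\infty\}$. If every row of $A$ and every column of $B$ takes at most $s$ distinct values, then $A\otimes B$ can be computed deterministically in time $\tilde O(sn^\omega)$.
\end{proposition}

\begin{proof}
List the pairs $(\ell,x)$ such that the value $x$ occurs in the line $\ell$. There are at most $2ns$ of them. Sort them by nondecreasing $x$, and cut the list into at most $s$ consecutive groups of at most $2n$ pairs each. Initialize every entry of an $n\times n$ matrix $D$ to $-\infty$.

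Each group $G$ is processed as follows. Let $y$ be the largest value in $G$, and let $G^+$ consist of $G$ together with the pairs $(\ell,y)$ for all $2n$ lines $\ell$. Form a Boolean matrix $X$ with a row for each $(u_i,a)\in G^+$, and a Boolean matrix $Y$ with a column for each $(v_j,b)\in G^+$, where for $k\in[n]$
\[
X[(u_i,a),k]=1\iff A[i,k]\ge a,
\qquad\qquad
Y[k,(v_j,b)]=1\iff B[k,j]\ge b.
\]
Compute $X\cdot Y$. For each of its entries $((u_i,a),(v_j,b))$ equal to $1$, set
\[
D[i,j]\gets\max\big(D[i,j],\min(a,b)\big).
\]

We claim that $D=A\otimes B$ at the end. An update is made only if some $k$ has $A[i,k]\ge a$ and $B[k,j]\ge b$, so $D[i,j]$ never exceeds $(A\otimes B)[i,j]$.

Conversely, let $k$ be a witness for $(i,j)$, and put $a=A[i,k]$ and $b=B[k,j]$. By symmetry, suppose that $(u_i,a)$ precedes $(v_j,b)$ in the sorted list. Then $a\le b$ and $(A\otimes B)[i,j]=a$. Consider the group $G$ containing $(u_i,a)$. If $(v_j,b)$ is also in $G$, then entry $((u_i,a),(v_j,b))$ of $X\cdot Y$ equals $1$. If it is in a later group, then $a\le y\le b$, and entry $((u_i,a),(v_j,y))$ equals $1$. In both cases the update makes $D[i,j]\ge a$, which proves the claim.

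Building and sorting the list takes $\tilde O(n^2)$ time. For each group, $X$ has at most $3n$ rows and $Y$ has at most $3n$ columns. A group thus costs at most nine $n\times n$ Boolean products and $\tilde O(n^2)$ further time. By Fact~\ref{fact_bmm}, the total is $\tilde O(sn^\omega)$.
\end{proof}

\section{Applications: the $(\max,\min)$-Product and Bottleneck Paths}\label{sec_app}

In this section we reduce arbitrary matrices to the case of Section~\ref{sec_few} by rounding.

\subsection{Quantum Algorithm for Arbitrary Matrices}\label{subsec_main}

Let $g\in[n]$ be a parameter and put $s=\ceil{n/g}$. In each line, order the indices $k\in[n]$ by nondecreasing entry, breaking ties arbitrarily. Cut this order into $s$ consecutive \emph{blocks} of at most $g$ indices. The \emph{floor} of a block is its smallest entry. Let $A'$ and $B'$ be obtained from $A$ and $B$ by replacing each entry with the floor of its block, and write
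\[
C=A\otimes B,\qquad C'=A'\otimes B'.
\]
For $(i,j)\in[n]\times[n]$, take in each of the two lines $u_i$ and $v_j$ the last block whose floor is at most $C'[i,j]$, if there is one. Let $K_{ij}$ be the union of these blocks, so that $|K_{ij}|\le 2g$.

\begin{lemma}\label{lem_round}
For all $(i,j)\in[n]\times[n]$,
\begin{equation}\label{eq_round}
C[i,j]=\max\Big(\{C'[i,j]\}\cup\big\{\min(A[i,k],B[k,j])\:\big|\:k\in K_{ij}\big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $c=C'[i,j]$. Rounding increases no entry, so $c\le C[i,j]$. The other terms on the right are at most $C[i,j]$ by definition. Hence (\ref{eq_round}) holds if $C[i,j]=c$.

Suppose that $C[i,j]>c$, and let $k$ be a witness for $(i,j)$ in $A\otimes B$. It suffices to show that $k\in K_{ij}$. Both $A[i,k]$ and $B[k,j]$ exceed $c$, while $\min(A'[i,k],B'[k,j])\le c$ by the definition of $C'$. By symmetry we may assume that
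\[
A'[i,k]\le c<A[i,k].
\]
The block of $u_i$ containing $k$ has floor $A'[i,k]\le c$, and every later block has floor at least $A[i,k]>c$. This block is therefore the one that $u_i$ contributes to $K_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
The algorithm has three steps.
\vspace{2mm}

\noindent{\bf Step 1.}
Sort the lines, store the $2n$ sorted index lists in a table, and form $A'$ and $B'$. This takes $\tilde O(n^2)$ time.
\vspace{2mm}

\noindent{\bf Step 2.}
Compute $C'$ by Proposition~\ref{prop_few}, which applies because each rounded line takes at most $s$ values. For every $(i,j)$, find the blocks forming $K_{ij}$ by scanning the $2s$ floors of $u_i$ and $v_j$. This takes $\tilde O(sn^\omega+sn^2)=\tilde O(sn^\omega)$ time.
\vspace{2mm}

\noindent{\bf Step 3.}
For every $(i,j)$, evaluate the right-hand side of (\ref{eq_round}), using Fact~\ref{fact_max} to maximize over $K_{ij}$. This set is given by at most two contiguous ranges of the table from Step~1. Each term is thus evaluated with one table access, two input accesses and one comparison. The step takes $\tilde O(n^2\sqrt g)$ time in total.
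\vspace{2mm}

Only Step~3 can err, and by the union bound it does so with probability at most $n^2/n^4$. Otherwise the output is $C$, by Lemma~\ref{lem_round}. The running time is
\[
\tilde O\left(\frac{n^{1+\omega}}{g}+n^2\sqrt g\right).
\]
We take $g=\ceil{n^{2(\omega-1)/3}}$, which is at most $n$ since $\omega<5/2$. Both terms are then $O(n^{(5+\omega)/3})$, and $(5+\omega)/3<2.458$ by Fact~\ref{fact_bmm}.
\end{proof}

\subsection{Further Consequences}\label{subsec_further}

The \emph{bottleneck value} of a pair of vertices $(i,j)$ is the maximum, over all paths from $i$ to $j$, of the smallest capacity on the path. The usual repeated squaring gives the following.

\begin{corollary}
In the quantum random access model, all bottleneck values of a directed graph with $n$ vertices and integer capacities can be computed in time $\tilde O(n^{(5+\omega)/3})$, with error probability at most $1/3$.
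\end{corollary}

\begin{proof}
Let $W$ be the capacity matrix, with $\infty$ on the diagonal and $-\infty$ for missing edges. Its $m$-th power under $\otimes$ gives the best bottleneck over walks with at most $m$ edges. Removing a cycle from a walk does not lower its bottleneck, so it suffices to square $W$ repeatedly, $\ceil{\log_2 n}$ times. By Theorem~\ref{th_main}, the error probability is at most $\ceil{\log_2 n}/n^2\le 1/3$.
\end{proof}

\noindent{\bf The classical version.}
If Step~3 scans $K_{ij}$, the algorithm becomes deterministic and runs in time $\tilde O(n^{1+\omega}/g+n^2g)$. With $g=\ceil{n^{(\omega-1)/2}}$ this is $\tilde O(n^{(3+\omega)/2})$, the bound of \cite{DP09}.
\vspace{2mm}

\noindent{\bf A version with one Boolean product.}
The correctness argument in Proposition~\ref{prop_few} does not depend on the size of the groups. We may therefore use a single group, and obtain $C'$ from one product of an $O(ns)\times n$ matrix by an $n\times O(ns)$ matrix. Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix; it is symmetric in its arguments. For $g=\ceil{n^{1-\gamma}}$ with $0\le\gamma\le 1$, the whole quantum algorithm then takes time
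\[
\tilde O\left(n^{\omega(1+\gamma,1+\gamma,1)}+n^{(5-\gamma)/2}\right).
\]
This is $\tilde O(n^{(5-\gamma)/2})$ when $\gamma+2\omega(1+\gamma,1+\gamma,1)=5$, which is exactly the expression from which the exponent $2.473$ is derived in \cite[Theorem 4.1]{LN13}. Thus, for the $(\max,\min)$-product, the original bound in its symbolic form follows from Lemma~\ref{lem_round}, one Boolean product, and one maximum finding per entry.

\end{document}
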